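# Distributional Learning of Nonlinear Tree Grammars of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributional learner lists the substructures and contexts from which its input could have been built. Clark, Kanazawa, Kobele and Yoshinaka showed that this takes polynomial time for IO context-free tree grammars that copy "uniformly". In this paper, we ask what restriction on copying is *necessary* for polynomial decomposition. We define the width of a grammar as the number of paths needed to cover all routes to a variable in the shared graph of a derivation. We prove that a class of grammars of bounded rank and branching, closed under insertion of terminal material into rules, admits polynomial decomposition if and only if its width is bounded. The maximum number of one-variable patterns of width at most $w$ that match a tree of size $n$ grows with exponent $\frac12 w\log_2 w\pm O(w)$, whereas a single grammar of unbounded width forces $n^{\Omega(\log n)}$ substructures on the class. Width is computable, and grammars of bounded width admit unmodified primal and dual learners. Width three already yields a learnable language that has no uniformly copying grammar.

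**Keywords:** Distributional learning, tree pattern, term graph, path cover, IO context-free tree grammar

## 1. Introduction

Distributional learning algorithms [2, 10, 12] construct a grammar out of pieces of the input. Each example is cut into a *substructure* and a *context* in every way that some grammar in the target class would allow. One kind of piece is used to name nonterminals, and the other to test rules. Such a learner can be efficient only if the pieces are few.

Copying can make them numerous. Take the rules
$$A(x_1) :-\ ,\qquad A(f(z[x_1],x_1)) :- A(z),\qquad A(f(z[x_1],a)) :- A(z).$$
They derive $2^m$ patterns with $m$ occurrences of $f$, and all of these become the same tree when $a$ is substituted for $x_1$. Work on nonlinear grammars has therefore usually withheld some pieces from the learner [4, 11], or bounded the nonlinearity of either the substructures or the contexts [8].

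Clark, Kanazawa, Kobele and Yoshinaka [3] found that unbounded copying can be harmless. They proved that a tree of size $n$ is matched by at most $n^{k+1}$ compositions of one-variable patterns in each of which the variable occurs at most $k$ times. They then defined *uniformly copying* IO context-free tree grammars so that only such compositions arise. They noted that this definition was made to fit the proof, and asked whether a more natural constraint would also suffice.

One may ask the converse question: if a class of grammars admits polynomial decomposition, what must its copying look like? Counting copies does not tell us. Consider the recursive rules
$$A(z[f(x_1,x_2),x_1]) :- A(z)\qquad\text{and}\qquad B(f(x_1,z[g(x_1)])) :- B(z).$$
Neither copies uniformly. When derivations are drawn as graphs with sharing, both produce vertices of in-degree at most two. Iterating the first makes exponentially many copies of $x_1$, and iterating the second only linearly many. Yet it is the first that turns out to be harmless.

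In this paper, we show that the deciding quantity is the number of paths needed to cover all edges that lead to a variable. We call it the *width*. This is a classical parameter of acyclic graphs [5, 9, 1], and the representation of copying by graphs with sharing is also well known (see, e.g., [6]). Our contribution is to prove that bounded width is necessary and sufficient for polynomial decomposition (Theorem 3.5). Apart from the usual bounds on rank and branching, the only hypothesis is that the class allows terminal material to be inserted into its rules. Sufficiency rests on a counting theorem whose exponent is asymptotically optimal (Theorem 2.3).

We first develop the notion of width for patterns and grammars. We then prove the characterization, and verify that grammars of bounded width meet the conditions for learning given in [3]. Finally, we show that these grammars generate strictly more languages than uniformly copying grammars, but not all IO context-free tree languages.

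## 2. Copying and Width

### 2.1. Preliminaries on Patterns and Grammars

We fix a finite ranked alphabet $\Delta$ containing a constant $a$ and a binary symbol $f$. Some examples also use constants $b,c$ and a unary symbol $g$. We write $|T|$ for the number of nodes of a tree $T$, $T/u$ for its subtree at node $u$, and $ui$ for the $i$th child of $u$. The letters $k,p,r,w$ denote positive integers.

An *$n$-variable pattern* is a tree $S$ over $\Delta\cup\{x_1,\dots,x_n\}$ in which each variable $x_j$ labels at least one leaf. It is *$k$-copying* if no variable occurs more than $k$ times. We write $S[T_1,\dots,T_n]$ for the result of substituting $T_j$ for $x_j$, and say that $S$ *matches* every tree over $\Delta$ of this form. A *section* of $S$ is a one-variable pattern $S[T_1,\dots,T_{j-1},x_1,T_{j+1},\dots,T_n]$, where the $T_i$ are trees over $\Delta$. The *composition* of one-variable patterns $U,V$ is $U[V]$.

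By a *grammar* we mean a non-deleting IO context-free tree grammar [7], presented as in [3]. It has finitely many ranked nonterminals, of which some of rank 0 are *initial*, and finitely many rules
$$A_0(Q\langle z_1,\dots,z_q\rangle) :- A_1(z_1),\dots,A_q(z_q).$$
The *template* $Q$ is an $n$-variable pattern over $\Delta\cup\{y_1,\dots,y_q\}$, where $n$ is the rank of $A_0$. Each $y_h$ has the rank of $A_h$ and occurs exactly once. If each $A_h$ derives a pattern $S_h$, then $A_0$ derives $Q\langle S_1,\dots,S_q\rangle$, which is obtained by replacing each $y_h(R_1,\dots,R_l)$ with $S_h[R_1,\dots,R_l]$, from the bottom up. This defines *derivation trees* and their *yields*.

A derivation tree is *complete* if the nonterminal at its root is initial. The yields of complete derivation trees make up the language $\mathcal L(G)$. We discard nonterminals that occur in no complete derivation tree. The *rank* of a grammar is the largest rank of a nonterminal, and its *branching* is the largest $q$ in a rule.

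A node of a complete derivation tree determines a *substructure* $S$, the yield of the subtree at that node. It also determines a *context*, the function that the rest of the derivation applies to $S$. Given a class $\mathbb G$ of grammars, we say that a substructure, context or template is *used in* $T$ if it arises in a complete derivation tree with yield $T$ of some grammar in $\mathbb G$.

### 2.2. The Width of a Pattern

An *$n$-variable term graph* $D$ is a finite acyclic directed graph, possibly with parallel edges, with a root from which every vertex is reachable. Each of $x_1,\dots,x_n$ labels exactly one vertex, which has no outgoing edges. Every other vertex has a label in $\Delta$ and an ordered list of as many outgoing edges as the rank of that label.

Such a graph *unfolds* to a pattern, whose nodes are the paths starting at the root. We write $D/v$ for the part of $D$ reachable from $v$. An edge *leads to* a vertex $z$ if it lies on a path that ends in $z$. A set of edges is *independent* if no path contains two of them.

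**Definition 2.1.** Let $\mathrm{wd}(D,z)$ be the largest size of an independent set of edges that lead to $z$. The *width* of $D$ is
$$\mathrm{wd}(D)=\max_j \mathrm{wd}(D,x_j),$$
or 0 if $D$ has no variables. The *width* of a pattern is the least width of a term graph that unfolds to it.

By Dilworth's theorem [5], a finite partial order with no antichain of size $w+1$ is a union of $w$ chains. Hence $\mathrm{wd}(D,z)\le w$ if and only if the edges leading to $z$ can be covered by $w$ paths from the root to $z$. Note also that the in-degree of $z$ is at most $\mathrm{wd}(D,z)$.

**Lemma 2.2.**

(i) Every $w$-copying pattern has width at most $w$.

(ii) Having width at most $w$ is preserved under taking sections, composing one-variable patterns, and taking subtrees of one-variable patterns.

(iii) For fixed $w$, it is decidable in polynomial time whether a pattern has width at most $w$.

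**Proof:**
In (i), there are at most $w$ paths from the root to each variable.

For (ii), attaching trees at the other variables does not change the edges leading to $x_j$. If a graph for $V$ is attached at the variable of a graph for $U$, any two edges leading to $x_1$, one from each graph, lie on a common path. Finally, an independent set of $D/v$ is independent in $D$.

For (iii), let $M$ be the term graph whose vertices are the distinct subtrees of the pattern. Any graph $D$ for the pattern maps onto $M$. This map sends paths to paths, and an edge leads to $x_j$ exactly when its image does. Independent edges of $M$ thus have independent preimages, so the width of the pattern is $\mathrm{wd}(M)$. It suffices to inspect all sets of $w+1$ edges of $M$. □

In particular, the compositions of $k$-copying patterns counted in [3] have width at most $k$. The set of all patterns of that width is larger, but it still meets every tree in a polynomial number of matches.

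**Theorem 2.3.**

(i) A tree with $n$ nodes is matched by at most
$$4w\cdot n^{\frac w2\log_2 w+\frac{7w}{2}+1}$$
one-variable patterns of width at most $w$. For fixed $w$, they can be listed in polynomial time.

(ii) For fixed $w\ge2$, the perfect binary tree with $n$ nodes is matched by $\Omega(n^{\log_2(\lfloor w/2\rfloor!)})$ such patterns.

The optimal exponent is therefore $\frac12w\log_2w\pm O(w)$. We defer the proof to the appendix (Section A).

### 2.3. The Width of a Grammar

Templates can be applied to term graphs without copying anything. To construct $D=Q\langle D_1,\dots,D_q\rangle$, we assign a vertex $[R]$ to each subterm occurrence $R$ of $Q$:

- For all occurrences of $x_j$, we use a single vertex labeled $x_j$.
- For $R=e(R_1,\dots,R_l)$ with $e\in\Delta$, we build a vertex $[R]$ labeled $e$, with edges to $[R_1],\dots,[R_l]$.
- For $R=y_h(R_1,\dots,R_l)$, we build a copy of $D_h$ that has $[R_i]$ in place of its vertex $x_i$, and let $[R]$ be the root of this copy.

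The root of $D$ is $[Q]$. In this way every derivation tree determines a *derivation graph*, which unfolds to its yield. The size of this graph is at most a constant times the size of the derivation tree.

**Definition 2.4.** The *width* of a grammar is the supremum of $\mathrm{wd}(D)$ over the graphs $D$ of all its derivation trees, complete or not.

**Example 2.5.** Let $G_{\rm fib}$ have the initial nonterminal $A_0$ and the rules
$$A_0(z[a,b]) :- A(z),\qquad A_0(z[b,c]) :- A(z),$$
$$A(f(x_1,x_2)) :-\ ,\qquad A(z[f(x_1,x_2),x_1]) :- A(z).$$
Put $\Phi_0=x_2$, $\Phi_1=x_1$ and $\Phi_{j+1}=f(\Phi_j,\Phi_{j-1})$. Then $A$ derives exactly the patterns $\Phi_j$ with $j\ge2$.

The derivation graph of $\Phi_j$ has vertices $v_j,\dots,v_0$, with edges $v_i\to v_{i-1}$ and $v_i\to v_{i-2}$ for $i\ge2$. The edges of the first kind lie on one path. Those of the second kind lie on two paths, according to the parity of $i$. The edges $v_4\to v_2$, $v_3\to v_2$ and $v_3\to v_1$ are independent and lead to $x_1$. So $G_{\rm fib}$ has width 3.

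**Example 2.6.** Let $G_{\rm st}$ have the initial nonterminal $A_0$ and the rules
$$A_0(z[a]) :- B(z),\qquad B(x_1) :-\ ,\qquad B(f(x_1,z[g(x_1)])) :- B(z).$$
It generates the "staircases"
$$f(a,f(g(a),\dots f(g^{m-1}(a),g^m(a))\dots)).$$
In a derivation graph for $B$, the left edges of the vertices labeled $f$ are independent and lead to $x_1$. So $G_{\rm st}$ has infinite width.

Let us say that a subterm occurrence $R$ of $Q$ *owns* a vertex $z$ of $D$ if $z$ is a non-variable vertex built for a node of $R$, or a variable all of whose occurrences are in $R$.

**Lemma 2.7.** Let $D=Q\langle D_1,\dots,D_q\rangle$, and suppose that $R$ owns $z$. Then every path from the root to $z$ passes through $[R]$. If $R$ is the $i$th argument of $y_h$, the path gets there by crossing the copy of $D_h$ from its root to $x_i$. Moreover,
$$\mathrm{wd}(D,z)\le\max\{1,\mathrm{wd}(D_1),\dots,\mathrm{wd}(D_q),\mathrm{wd}(D/[R],z)\}.$$

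**Proof:**
A path from the root of $D$ follows a branch of $Q$. At a terminal node it takes the edge to a child. At a node $y_h$ it runs in the copy of $D_h$ until it ends or leaves through some $x_i$. If the path ends in $z$, the branch must pass through $R$. This proves the first two claims.

The edges leading to $z$ thus fall into groups: one edge for each terminal node above $R$, the edges of $D_h$ leading to the appropriate $x_i$ for each $y_h$ above $R$, and the edges of $D/[R]$ leading to $z$. Two edges from different groups lie on a common path, which gives the inequality. □

**Lemma 2.8.** Let $G$ have width at most $w$. Then $\mathrm{wd}(D,z)\le w$ for every vertex $z$ of every derivation graph $D$ of $G$, and all templates of $G$ are $w$-copying.

**Proof:**
We prove the first claim by induction on derivation trees. It holds by definition if $z$ is a variable. Otherwise, apply Lemma 2.7 to the subterm $R$ for whose root $z$ was built. The number $\mathrm{wd}(D/[R],z)$ is either 0 or $\mathrm{wd}(D_h,z)$ for some $h$.

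For the second claim, suppose that $x_j$ occurs at least twice in $Q$. For each occurrence, take the largest subterm $R$ containing it with $[R]=x_j$. This subterm consists of the occurrence and possibly some unary symbols $y_h$ above it, so $R\neq Q$. The parent of $R$ supplies an edge into $x_j$, either directly or in its copy of $D_h$. Different occurrences give different edges, so there are at most $\mathrm{wd}(D,x_j)$ occurrences. □

### 2.4. Computing the Width

To compute the width of $Q\langle D_1,\dots,D_q\rangle$, we need finer information about the $D_h$ than their widths.

**Definition 2.9.** The *profile* $\theta_D$ of an $n$-variable term graph $D$ is defined on pairs of subsets of $\{1,\dots,n\}$. Its value $\theta_D(I,J)$ is the largest size of an independent set of edges each of which leads to some $x_i$ with $i\in I$ and to no $x_j$ with $j\in J$.

Clearly, $\mathrm{wd}(D)\le w$ if and only if $\theta_D(I,J)\le w|I|$ for all $I,J$.

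Given a template $Q$, functions $\theta_1,\dots,\theta_q$ of the appropriate types, and sets $I,J$, we define a number $\nu(R)$ for each subterm $R$ of $Q$. When $R$ has arguments $R_1,\dots,R_l$, let $I'$ be the set of $i$ such that $R_i$ contains a variable with index in $I$, and define $J'$ from $J$ in the same way. Let $\chi_i$ be 1 if $i\in I'-J'$ and 0 otherwise. Put
$$\begin{aligned}
\nu(x_j)&=0,\\
\nu(e(R_1,\dots,R_l))&=\sum_{i=1}^l\max\{\chi_i,\nu(R_i)\}\quad\text{for }e\in\Delta,\\
\nu(y_h(R_1,\dots,R_l))&=\max_{J'\subseteq K\subseteq\{1,\dots,l\}}\Big(\theta_h(I',K)+\sum_{i\in K}\nu(R_i)\Big).
\end{aligned}$$
We write $\widehat Q(\theta_1,\dots,\theta_q)(I,J)$ for $\nu(Q)$.

**Lemma 2.10.** The profile of $D=Q\langle D_1,\dots,D_q\rangle$ is $\widehat Q(\theta_{D_1},\dots,\theta_{D_q})$.

**Proof:**
Call an edge *eligible* if it satisfies the condition of Definition 2.9 for $(I,J)$. We show by induction that $\nu(R)$ is the largest size of an independent set of eligible edges in $D/[R]$. This is trivial for variables. In the other cases, note that the variables of $D/[R_i]$ are those occurring in $R_i$, and that these graphs share nothing but variables.

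*Case 1.* $R=e(R_1,\dots,R_l)$. The $i$th edge out of $[R]$ is eligible exactly when $\chi_i=1$. It lies on a common path with every edge of $D/[R_i]$, and with no other edge of $D/[R]$. The formula follows.

*Case 2.* $R=y_h(R_1,\dots,R_l)$. An edge of the copy of $D_h$ is eligible exactly when, in $D_h$, it leads to a variable indexed in $I'$ and to none indexed in $J'$. It lies on a common path with a given edge of $D/[R_i]$ exactly when it leads to $x_i$ in $D_h$. So each $K$ gives an independent set of eligible edges of the stated size. Conversely, given such a set, let $K$ consist of $J'$ and all $i$ for which the set meets $D/[R_i]$. The size of the set is at most the term for this $K$. □

Suppose that each nonterminal comes with finitely many $\mathbb N$-valued parameters of its derivation trees. We call this system *max-additive* if, for each rule, each parameter of the resulting tree is the maximum of finitely many given sums of the following kind: a constant in $\mathbb N$, plus at most one parameter of each immediate subtree.

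The entries of the profile form a max-additive system, because each $y_h$ occurs only once in $Q$. So do the height of the yield and the greatest depths of its variables, because a path runs through each $D_h$ at most once.

**Lemma 2.11.** The supremum of a parameter in a max-additive system is computable. If it is infinite, then for every $m\ge1$ there is a derivation tree of size $O(m)$ on which the parameter is at least $m$.

**Proof:**
Give every nonterminal an extra parameter that is always 0, so that each sum can be written as $d+\mu_1+\dots+\mu_q$ with exactly one parameter for each subtree. Form a context-free string grammar over a single letter $e$. For each rule, each parameter $\mu_0$ and each sum for $\mu_0$, it has the production
$$(A_0,\mu_0)\to e^d\,(A_1,\mu_1)\cdots(A_q,\mu_q).$$
The value of $\mu$ on a derivation tree $\tau$ for $A$ is the greatest length of a word with a parse tree from $(A,\mu)$ that projects to $\tau$.

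It is decidable whether $(A,\mu)$ generates finitely many words, and if so the longest can be found. Otherwise, some parse tree has a repeatable segment that generates a letter, and we repeat it $m$ times. □

**Corollary 2.12.** The width of a grammar is computable as an element of $\mathbb N\cup\{\infty\}$.

## 3. The Classes That Admit Polynomial Decomposition

### 3.1. The Characterization

**Definition 3.1.** To *pad* a rule is to replace an argument $R$ of a terminal symbol in its template by $V[R]$, where $V$ is a 1-copying one-variable pattern over $\Delta$. A class of grammars is *closed under padding* if adding a padded version of a rule to a grammar in the class always gives a grammar in the class.

Padding changes neither the arrangement of the nonterminals and variables nor the number of copies made of any variable. The linear, $k$-copying and uniformly copying grammars of any given rank and branching are all closed under it.

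Some hypothesis of this kind is needed for a characterization. The class consisting of $G_{\rm st}$ alone has infinite width, but it has only one derivation for each tree.

**Lemma 3.2.** Let $\mathbb G$ be closed under padding. Suppose that a grammar in $\mathbb G$ has a complete derivation tree with yield $T$, containing a subtree whose graph has width at least $m\geq1$. Then for every $N\ge1$ there is a tree $T'$ with $N\le|T'|\le2N|T|$ in which at least $N^m$ substructures are used.

**Proof:**
Let $D$ be the graph of the subtree, and let $e_1,\dots,e_m$ be independent edges of $D$ that lead to a variable. They are also edges of the graph $D_*$ of the complete derivation. They remain independent there, since a path that has left the copy of $D$ cannot enter it again. Let $t_i$ be the tree to which the head of $e_i$ unfolds in $D_*$.

Fix a 1-copying $N$-variable pattern $K$ built from $N-1$ occurrences of $f$. For $1\le s\le N$, let
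$$V_{i,s}=K[t_i,\dots,t_i,x_1,t_i,\dots,t_i],\quad\text{with $x_1$ in position $s$}.$$
Each $e_i$ comes from an argument position of a terminal symbol in the rule at one node of the derivation tree. Given $\vec s\in\{1,\dots,N\}^m$, pad that position with $V_{i,s_i}$, at that node only, for each $i$. The result is a complete derivation tree of a grammar in $\mathbb G$. Its graph is $D_*$ with $V_{i,s_i}$ inserted on each $e_i$.

No $e_j$ lies below $e_i$, so the former head of $e_i$ still unfolds to $t_i$. The new yield $T'$ is thus obtained from $T$ by replacing the subtree $t_i$ below each occurrence of $e_i$ with $K[t_i,\dots,t_i]$. This tree does not depend on $\vec s$. The replaced subtrees are disjoint, so $N\le|T'|\le2N|T|$.

The substructure derived by the chosen subtree, on the other hand, determines $\vec s$. Below a fixed occurrence of $e_i$, whose position is the same for all $\vec s$, only the $s_i$th argument of $K$ contains a variable. □

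For the other direction, we extend Theorem 2.3 from one-variable patterns to all pieces of a derivation. The reduction to one variable follows Lemmas 3.13 and 3.15 of [3].

**Lemma 3.3.** In a derivation all of whose substructures have width at most $w$, every context is a function
$$S\mapsto U[S[T_1,\dots,T_n]],$$
where $U$ is a one-variable pattern of width at most $w$ and $T_1,\dots,T_n$ are trees over $\Delta$.

**Proof:**
At the root, take $U=x_1$ and $n=0$. Suppose that the claim holds at a node with template $Q$, and consider its $h$th child. In $Q[T_1,\dots,T_n]$, substitute the substructures of the other children for their symbols $y_i$. The result has the form $V[y_h(T_1',\dots,T_l')]$.

Here $V$ is a composition with one factor for each node above $y_h$ in $Q$. A terminal node contributes a 1-copying pattern, and a node $y_i$ contributes a section of a substructure. By Lemma 2.2, $U[V]$ has width at most $w$. □

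We represent such a context by the tuple $(U,T_1,\dots,T_n)$.

**Lemma 3.4.** Fix $w,p,r$. Given a tree $T$, one can compute the following in polynomial time:

(i) all patterns with at most $p$ variables and width at most $w$ that match a subtree of $T$;

(ii) all tuples $(U,T_1,\dots,T_n)$ with $n\le p$, where $U$ is a one-variable pattern of width at most $w$ that matches $T$, and the $T_i$ are subtrees of $T$;

(iii) a list that includes every $w$-copying template $Q$, within rank $p$ and branching $r$, for which some $Q\langle S_1,\dots,S_q\rangle$ matches a subtree of $T$.

**Proof:**
Suppose that $S[T_1,\dots,T_n]$ is a subtree $T'$ of $T$. The $n$ corresponding sections of $S$ match $T'$, and they record the positions of the variables of $S$. Together with $T'$, they determine $S$. For (i), we can therefore run through all $T'$ and all tuples of at most $p$ patterns listed for $T'$ by Theorem 2.3. We assemble $S$ whenever the positions are distinct and none lies below another, and then test its width.

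Part (ii) is immediate from Theorem 2.3.

For (iii), remove from $Q$ the nodes labeled by variables or by $y_1,\dots,y_q$, leaving holes. This gives at most $1+pr$ fragments over $\Delta$, each with at most $r+pw$ holes. Since no argument is ever deleted, each fragment appears in $T$. It is specified by at most $1+r+pw$ nodes of $T$. The number of ways to label the holes and reassemble the fragments is bounded by a constant. □

**Theorem 3.5.** Let $\mathbb G$ be a class of grammars of bounded rank and branching that is closed under padding. The following are equivalent:

(i) The number of substructures used in a tree $T$ is bounded by a polynomial in $|T|$.

(ii) There is a $w$ such that every grammar in $\mathbb G$ has width at most $w$.

(iii) From a tree $T$, one can compute in polynomial time a list that includes all substructures, contexts and templates used in $T$.

**Proof:**
Assume (i), with a polynomial of degree $d$. If some grammar in $\mathbb G$ has width at least $m$, Lemma 3.2 gives $N^m=O(N^d)$ as $N\to\infty$. Hence $m\le d$, which proves (ii).

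Assume (ii). Every substructure used in $T$ has width at most $w$ and matches a subtree of $T$. By Lemmas 2.8 and 3.3, the lists of Lemma 3.4 include everything required for (iii).

That (iii) implies (i) is clear. □

The next theorem quantifies the failure caused by a grammar of infinite width.

**Theorem 3.6.** Suppose that a class closed under padding contains a grammar of infinite width. Then there are $\delta>0$ and infinitely many trees $T$ in which at least $|T|^{\delta\log_2|T|}$ substructures are used. For some such class, the number is $|T|^{O(\log|T|)}$ for all $T$.

**Proof:**
By Lemma 2.11, some nonterminal has, for every $m$, a derivation tree of size $O(m)$ whose graph has width at least $m$. Complete these trees in a fixed way. The resulting graphs have $O(m)$ vertices, so their yields have size $2^{O(m)}$. Lemma 3.2 with $N=2^m$ gives a tree of size $2^{\Theta(m)}$ in which at least $2^{m^2}$ substructures are used.

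For the second claim, take the closure under padding of the grammar
$$A_0(z[a,a]) :- A(z),\qquad A(f(x_1,x_2)) :-\ ,\qquad A(z[f(f(x_1,x_1),x_2),x_2]) :- A(z).$$
The in-degree of $x_2$ is unbounded, so the width is infinite. Every padded version of the last rule doubles the number of occurrences of $x_1$. A derivation of $T$ is thus a sequence of at most $\log_2|T|+2$ rules. By Lemma 3.4(iii), there are polynomially many choices for each. □

### 3.2. Distributional Learning

We recall the general learning theorem of [3]. Its setting consists of a set of objects with a distinguished subset of complete objects, a family of sets of objects called *sorts*, and a family of partial *operations*. These determine the class of all grammars whose nonterminals carry sorts and whose rules apply operations in a way that respects the sorts. The sort of an initial nonterminal must consist of complete objects.

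Let $\mathbb S$ and $\mathbb C$ be the sets of substructures and contexts of this class. We say that $S\in\mathbb S$ and $C\in\mathbb C$ are *contained in* $T$ if $C(S)=T$. An operation $\omega$ is *contained in* $T$ if $C(\omega(S_1,\dots,S_q))=T$ for some $C\in\mathbb C$ and $S_1,\dots,S_q\in\mathbb S$. The assumptions of [3] are:

1. There are finitely many sorts.
2. The arities of the operations are bounded.
3. Operations can be evaluated, and their domains and ranges checked against sorts, in polynomial time.
4. Whether $T\in\mathcal L(G)$ is decidable in time polynomial in the sizes of $T$ and $G$.
5. Membership of a substructure in a sort, inclusion of a sort in the domain of a context, and the value $C(S)$ are computable in polynomial time.
6. The substructures, contexts and operations contained in $T$ can be listed in polynomial time.

A grammar $G$ has the *$m$-finite kernel property* ($m$-FKP) if every nonterminal $A$ has a nonempty set of at most $m$ substructures of its sort with the following property: a context defined on that sort maps this set into $\mathcal L(G)$ exactly when it maps everything derived from $A$ into $\mathcal L(G)$.

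It has the *$m$-finite context property* ($m$-FCP) if every $A$ has a nonempty set of at most $m$ contexts defined on its sort with the following property: a substructure of that sort is derived from $A$ exactly when all these contexts map it into $\mathcal L(G)$.

**Theorem 3.7.** ([3, Theorems 2.8, 2.11 and 2.12]) Under assumptions 1–6, for each fixed $m$, the primal learner of [3] identifies every grammar in the class with the $m$-FKP in the limit from positive data and membership queries. The dual learner does the same for the $m$-FCP. Both have polynomial update time.

To apply this theorem, we must express bounded width as a condition on individual rules. A *tag* of rank $n\le p$ is an $\mathbb N$-valued function $\theta$ on pairs of subsets of $\{1,\dots,n\}$ with $\theta(I,J)\le w|I|$ for all $I,J$.

An object is a pair $(S,\theta)$ of an $n$-variable pattern and a tag of rank $n$. The objects with a given tag form a sort. There is only one tag of rank 0, and we identify the objects of that sort with trees. These are the complete objects.

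Consider a $w$-copying template $Q$ with $q\le r$, and tags $\theta_0,\dots,\theta_q$ of the appropriate ranks such that
$$\widehat Q(\theta_1,\dots,\theta_q)\le\theta_0\quad\text{pointwise}.\tag{1}$$
For each such choice we take the operation
$$((S_1,\theta_1),\dots,(S_q,\theta_q))\mapsto(Q\langle S_1,\dots,S_q\rangle,\theta_0).$$
We call the resulting class $\mathbb G_{\mathrm W(w,p,r)}$.

**Lemma 3.8.** A grammar of rank at most $p$ and branching at most $r$ has width at most $w$ if and only if its nonterminals can be given tags that make it a member of $\mathbb G_{\mathrm W(w,p,r)}$.

**Proof:**
Suppose that tags are given. Since $\widehat Q$ is monotone, Lemma 2.10 and induction show that the profile of every derivation graph for $A$ is at most the tag of $A$.

Conversely, suppose that the width is at most $w$. The templates are $w$-copying by Lemma 2.8. Tag each $A$ with the pointwise maximum $\theta_A$ of the profiles of its derivation graphs. For a given rule, the number $\widehat Q(\theta_{A_1},\dots,\theta_{A_q})(I,J)$ equals a sum that involves at most one entry of each $\theta_{A_h}$. For each $h$, choose a derivation that attains that entry. Applying the rule to these derivations shows that the sum is at most $\theta_{A_0}(I,J)$. This is (1). □

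By Theorem 3.5, every class closed under padding that has bounded rank and branching and admits polynomial decomposition is thus included, up to tags, in some $\mathbb G_{\mathrm W(w,p,r)}$.

**Theorem 3.9.** The class $\mathbb G_{\mathrm W(w,p,r)}$ satisfies assumptions 1–6. Hence all its grammars with the $m$-FKP are learned by the primal learner, and all those with the $m$-FCP by the dual learner, with polynomial update time.

**Proof:**
Assumptions 1 and 2 hold by construction. In assumptions 3 and 5, the questions about sorts are comparisons of tags. Evaluation takes polynomial time because $q\le r$ and because contexts have the form given in Lemma 3.3.

For assumption 6, attach tags in all possible ways to the three lists of Lemma 3.4, keeping only legitimate operations. Call the results $\mathbf S$, $\mathbf C$ and $\mathbf F$.

Let $\mathbf S_0$ be the least subset of $\mathbf S$ that is closed under the operations in $\mathbf F$ whenever the result lies in $\mathbf S$. Its elements are derivable in a grammar with one nonterminal for each tag, so $\mathbf S_0\subseteq\mathbb S$. If $Q\langle S_1,\dots,S_q\rangle$ matches a subtree of $T$, then so does each $S_h$. Induction on derivations now gives $\mathbf S_0=\mathbb S\cap\mathbf S$.

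Let $\mathbf C_0$ be the least subset of $\mathbf C$ that contains the identity on trees and is closed under the following step, whenever the sorts agree and the result lies in $\mathbf C$: from $C$, form
$$z\mapsto C(\omega(S_1,\dots,S_{h-1},z,S_{h+1},\dots,S_q)),$$
where $\omega\in\mathbf F$ and $S_i\in\mathbf S_0$. Then $\mathbf C_0\subseteq\mathbb C$. In a complete derivation of $T$, all contexts lie in $\mathbf C$, all operations in $\mathbf F$, and all substructures in $\mathbf S_0$. Descending from the root, we see that every context contained in $T$ lies in $\mathbf C_0$.

Both closures are computable in polynomial time. The three sets required by assumption 6 are found by comparing $T$ with all values $C(S)$ and $C(\omega(S_1,\dots,S_q))$ formed from $\mathbf C_0$, $\mathbf F$ and $\mathbf S_0$.

For assumption 4, compute the analogue of $\mathbf S_0$ on pairs of a nonterminal and an element of $\mathbf S$, using the rules of $G$. □

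**Example 3.10.** The grammar $G_{\rm fib}$, tagged as a member of $\mathbb G_{\mathrm W(3,2,1)}$, has the 2-FCP. For $A_0$, take the identity context. For $A$, take $S\mapsto S[a,b]$ and $S\mapsto S[b,c]$.

Suppose that both trees are in the language. The first contains $a$, the second contains $c$, and they have the same size. So they are $\Phi_j[a,b]$ and $\Phi_j[b,c]$ for the same $j$. These differ at every leaf, so every leaf of $S$ is a variable, and $S=\Phi_j$.

### 3.3. Expressive Power

In a *uniformly copying* grammar with copying bound $k$ [3], some argument positions of each nonterminal are declared *duplicating*, and the following conditions hold:

- In every derived pattern, the variables of the other positions occur only once.
- Every template is $k$-copying.
- If a variable occurs in a duplicating argument of some $y_h$, then all its occurrences in the template are in that argument.

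A vertex $v$ *dominates* $z$ if every path from the root to $z$ passes through $v$. Call a term graph *nested* if every vertex of in-degree at least two dominates all its descendants.

**Lemma 3.11.** A uniformly copying grammar with copying bound $k$ has width at most $k$, and its derivation graphs are nested.

**Proof:**
Let $D=Q\langle D_1,\dots,D_q\rangle$ be a derivation graph, and assume both claims for the $D_h$.

Let $R$ be the smallest subterm of $Q$ that contains all occurrences of $x_j$. By minimality, no occurrence lies in a duplicating argument of a $y_h$ in $R$. So there is one path from $[R]$ to $x_j$ for each occurrence, and $\mathrm{wd}(D/[R],x_j)\le k$. Since $R$ owns $x_j$, Lemma 2.7 gives $\mathrm{wd}(D,x_j)\le k$.

Now let $v$ have in-degree at least two, and let $z$ be a proper descendant of $v$. Observe that a duplicating argument $R$ owns every vertex of $D/[R]$.

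*Case 1.* $v=[R]$ for some subterm $R$. Take $R$ as large as possible. Since $v$ is not a variable, $R$ owns it, and all edges into $v$ are supplied by the parent of $R$. As there are at least two, $R$ is the $i$th argument of some $y_h$, where $x_i$ has in-degree at least two in $D_h$. This argument is duplicating, so it owns $z$. By Lemma 2.7, $v$ dominates $z$.

*Case 2.* Otherwise, $v$ is a vertex of some $D_h$ other than its root and its variables. It has the same in-degree in $D_h$, so it dominates its descendants there. If $z$ is a non-variable vertex of $D_h$, we are done. If not, $z$ lies in $D/[R]$, where $R$ is the $i$th argument of $y_h$ and $x_i$ is below $v$ in $D_h$. There are at least two paths to $x_i$ in $D_h$, so $R$ is duplicating and owns $z$. Every path to $z$ thus crosses $D_h$ to $x_i$, and passes through $v$. □

Write $F_j=\Phi_j[a,b]$, and let $\ell_j$ be the number of leaves of $F_j$.

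**Lemma 3.12.** For each $k$ there is a $\gamma>0$ such that every nested term graph that has in-degrees at most $k$ and unfolds to $F_j$ has at least $\ell_j^\gamma$ leaves.

**Proof:**
We first show that for $i<j$, the occurrences of $F_i$ in $F_j$ cover at most $\frac45\ell_j$ leaves. For $d\ge2$, let $\alpha_d$ and $\beta_d$ be the numbers of occurrences of $x_1$ and $x_2$ in $\Phi_d$. By induction, $\beta_d\le\alpha_d\le2\beta_d$. This settles the case $i=0$. For $i\ge1$, put $d=j-i+1$. Then $F_j=\Phi_d[F_i,F_{i-1}]$ has exactly $\alpha_d$ occurrences of $F_i$. Since $\ell_i\le2\ell_{i-1}$, we have $\alpha_d\ell_i\le4\beta_d\ell_{i-1}$, as required.

Choose $\gamma\in(0,1)$ with $k^\gamma\le(5/4)^{1-\gamma}$. We use induction on $j$, the cases $j\le1$ being trivial. Follow each path from the root until it first meets a leaf or a vertex of in-degree at least two. Let $v_1,\dots,v_s$ be the vertices so reached.

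By nestedness, none of them is a proper descendant of another. Moreover, no two have a common descendant, since both would dominate it and so would lie on one path. The graphs $D/v_i$ are thus disjoint, and each is again nested. The number $m_i$ of paths from the root to $v_i$ equals its in-degree, so $m_i\le k$.

Let $\lambda_i$ be the number of leaves in the unfolding of $D/v_i$. Then $\sum_im_i\lambda_i=\ell_j$ and $m_i\lambda_i\le\frac45\ell_j$. By the induction hypothesis, the number of leaves of the graph is at least
$$\sum_i\lambda_i^\gamma\ \ge\ k^{-\gamma}\sum_i(m_i\lambda_i)^\gamma\ \ge\ k^{-\gamma}\big(\tfrac45\ell_j\big)^{\gamma-1}\ell_j\ \ge\ \ell_j^\gamma.\qquad\square$$

**Theorem 3.13.**

(i) The language $\mathcal L(G_{\rm fib})$ has no uniformly copying grammar, whatever the rank, branching and copying bound.

(ii) The language $\mathcal L(G_{\rm st})$ has no grammar of finite width.

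**Proof:**
Apply Lemma 2.11 to the height of the yield. It shows that any grammar for an infinite language generates, for every $h\ge1$, a tree of height at least $h$ whose derivation graph has $O(h)$ vertices.

For (i), up to renaming of constants this tree is $F_j$ for some $j\ge h$. If the grammar is uniformly copying, the graph is nested and has bounded in-degrees, by Lemmas 3.11 and 2.8. By Lemma 3.12, it has $2^{\Omega(h)}$ vertices, a contradiction.

For (ii), the tree is the staircase with $m\ge h/2$ occurrences of $f$. It has $m(m+1)/2$ nodes labeled $g$. Call its maximal subtrees without $f$ the *teeth*, and suppose that the grammar has width at most $w$.

Nodes represented by the same vertex have equal subtrees. So the nodes labeled $f$ are represented by distinct vertices, and the nodes represented by a vertex $z$ labeled $g$ lie in distinct teeth. The edges by which these teeth are entered are distinct and independent, and they lead to $z$. By Lemma 2.8, $z$ represents at most $w$ nodes. The graph thus has at least $m(m+1)/(2w)=\Omega(h^2)$ vertices, again a contradiction. □

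## 4. Conclusion

We have shown that, for classes of IO context-free tree grammars of bounded rank and branching that are closed under padding, polynomial decomposition is equivalent to bounded width. Uniform copying implies bounded width, but it also forces the shared vertices of a derivation to be nested. Nesting is not needed for decomposition, and it excludes the Fibonacci language, which the unmodified dual learner can identify. The staircase language, in contrast, lies outside every such class with polynomial decomposition, however its grammar is written.

Two qualifications should be kept in mind. First, the negative results concern the explicit listing of substructures, and do not rule out learners that work in other ways. Second, the finite kernel and context properties are defined relative to a class of grammars, so they must be checked afresh when a grammar is moved to a larger class. We do not know whether the languages of width $w$ form a strict hierarchy as $w$ grows.

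## A. Counting One-Variable Patterns of Bounded Width

In this appendix we prove Theorem 2.3. We begin with the construction that gives part (ii).

**Example A.1.** Let $B_0=a$ and $B_{h+1}=f(B_h,B_h)$. Put $m=\lfloor w/2\rfloor\ge1$ and $d=\lceil\log_2m\rceil$. Let $\mathbf L_0$ be a set of $m$ patterns, each obtained from $B_d$ by replacing a different leaf with $x_1$. For $i=0,\dots,l-1$, choose a permutation $\sigma_i$ of $\mathbf L_i$ and put
$$\mathbf L_{i+1}=\{\,f(P,\sigma_i(P))\mid P\in\mathbf L_i\,\}.$$
Finally, replace the first $m$ leaves of $B_d$ by the members of $\mathbf L_l$, in some order, and the remaining leaves by $B_{d+l}$.

The resulting pattern matches $B_{2d+l}$. It determines each $\mathbf L_i$, as the set of its subtrees at depth $d+l-i$ that contain $x_1$. It therefore determines each $\sigma_i$, and we obtain $(m!)^l$ different patterns.

Represent each member of each $\mathbf L_i$ by one vertex. The edges between consecutive layers leave every vertex of the upper layer twice and enter every vertex of the lower layer twice. So the edges between $\mathbf L_l$ and $\mathbf L_0$ split into $2m$ paths. Extended up to the root and down to $x_1$, these paths cover all edges leading to $x_1$. The width is thus at most $2m\le w$.

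Since $n=|B_{2d+l}|<2^{2d+l+1}$, the number of patterns is at least $(n/2^{2d+1})^{\log_2(m!)}$.

For the upper bound, we describe a random procedure that outputs each pattern in question with probability at least the inverse of a polynomial. Since the probabilities sum to at most 1, this bounds the number of patterns.

Fix a tree $T$ with $n$ nodes and a subtree $t$ of $T$. Let $P[t]=T$, and let $D$ be a term graph of width at most $w$ that unfolds to $P$. For a vertex $v$, let $t_v$ be the unfolding of $D/v$ with $t$ substituted for $x_1$.

Call an edge *live* if it leads to $x_1$. A *fork* is a vertex with at least two live outgoing edges. A *junction* is a fork or the vertex $x_1$. A *link* starts with a live edge out of a fork and follows live edges up to the next junction. There is also an *initial link*, possibly empty, from the root to the first junction. For a link $e$ from $u$ to $v$, put $\rho(e)=|t_v|/|t_u|$. Let $d_v$ be the number of live edges out of a fork $v$, and let
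$$\kappa=\sum_{v\text{ a fork}}(d_v-1).$$

**Lemma A.2.**

(i) The product of $\rho(e)$ over all links is at least $n^{-w}$.

(ii) $\kappa\le\frac w2\log_2n$.

(iii) For every real $s>0$, at most $w$ junctions $v$ satisfy $s/2<|t_v|\le s$.

**Proof:**
Cover the live edges by $w$ paths from the root to $x_1$. Each path is a sequence of links whose ratios multiply to $|t|/n\ge1/n$. Every link lies on one of the paths, and all ratios are at most 1. This proves (i).

The ratios of the $d$ links out of a fork sum to at most 1. Their product is therefore at most $d^{-d}$, which is at most $4^{-(d-1)}$ for every integer $d\ge2$. With (i), this gives $n^{-w}\le4^{-\kappa}$, which is (ii).

For (iii), let $v$ be a junction in the stated range. If $v$ is a fork, some live edge out of it ends in a vertex $v'$ with $|t_{v'}|<|t_v|/2\le s/2$. On a covering path through this edge, $v$ is the last vertex whose tree has size greater than $s/2$. If $v=x_1$, the same is true on every covering path. Each of the $w$ paths has at most one such last vertex. □

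**Lemma A.3.** Let $u$ be a node of $T$. Give weight
$$\left(\frac{|T/v|}{|T/u|}\right)^2\prod_{i\in I}\frac{|T/vi|}{|T/v|}\tag{2}$$
to each pair $(v,I)$, where $v$ is $u$ or a descendant of $u$, and $I$ is a set of at least two indices of children of $v$. These weights sum to at most 1.

**Proof:**
Fix $v$. Put $p_i=|T/vi|/|T/v|$, and let $E_j$ be the $j$th elementary symmetric polynomial in the $p_i$. We have $jE_j\le E_1E_{j-1}\le E_{j-1}$, so
$$\sum_{j\ge2}E_j\le2E_2=E_1^2-\sum_ip_i^2\le1-\sum_ip_i^2.$$
The total weight of the pairs with first component $v$ is thus at most
$$\frac{|T/v|^2-\sum_i|T/vi|^2}{|T/u|^2}.$$
The sum of these numbers over all $v$ telescopes to 1. □

**Proof of Theorem 2.3(i):**
The following procedure depends only on $T$, $t$ and $w$. Whenever the probabilities of a choice sum to less than 1, it fails with the remaining probability.

*Step 1.* Start with a queue containing the root of $T$. While the queue is nonempty, remove its first node $u$ and toss a fair coin.

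- On tails, declare $u$ *deferred*.
- On heads, choose $(v,I)$ with probability (2). Create a *target* $z$ with tree $T/v$ and *slots* $vi$ for $i\in I$. Assign the pair $(v,z)$ to $u$, and append the slots to the queue.

This step terminates, since each slot lies strictly below the node just removed.

*Step 2.* Add a further target $*$, whose tree is $t$. Fail if, for some $s$, more than $w$ targets have trees with size in $(s/2,s]$. Otherwise, assign to each deferred node $u$ a pair $(v,z)$, where $v$ is $u$ or a descendant of $u$, and $z$ is a target whose tree is $T/v$. The pair is chosen with probability
$$\frac1{2w}\left(\frac{|T/v|}{|T/u|}\right)^2.\tag{3}$$

To see that this is legitimate, note that a target whose tree has size $s\le|T/u|$ appears in at most $|T/u|/s$ pairs, because occurrences of the same subtree are disjoint. It therefore contributes at most $s/(2w|T/u|)$ to the sum of the probabilities. Grouping the targets by size in intervals of ratio 2 bounds this sum by $\frac1{2w}\cdot w(1+\frac12+\frac14+\cdots)=1$.

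*Step 3.* Define patterns $P_z$ for the targets, and $P^u$ for the nodes that were in the queue, as follows:

- $P_*=x_1$.
- If $z$ was created at $v$, then $P_z$ is $T/v$ with the subtree at each slot $vi$ replaced by $P^{vi}$.
- If $u$ was assigned $(v,z)$, then $P^u$ is $T/u$ with the subtree at $v$ replaced by $P_z$.

The definition of $P_z$ refers only to targets with strictly smaller trees, so it is well founded. Output $P^u$ for the root $u$ of $T$.

Now let $P$ and $D$ be as above. We exhibit a run that outputs $P$. In this run, the nodes placed in the queue correspond to the links of $D$, and the targets to its junctions. The root of $T$ corresponds to the initial link, and $*$ corresponds to $x_1$.

Suppose that $u$ is removed from the queue. Follow its link downward from $u$ in $T$, omitting the first edge unless the link is initial. This reaches a node $v$ with $T/v=t_z$, where $z$ is the junction at which the link ends.

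*Case 1.* $z$ is a fork that has no target yet. The run tosses heads and chooses $(v,I)$, where $I$ indexes the live edges out of $z$. The new target corresponds to $z$, and its slots correspond to the links out of $z$.

*Case 2.* Otherwise, the run tosses tails. In Step 2, it assigns to $u$ the node $v$ and the target of $z$.

Every link is treated exactly once, and the test in Step 2 is passed by Lemma A.2(iii). Edges that are not live unfold to the corresponding subtrees of $T$. By induction on size, the pattern of each target is therefore the unfolding of its junction, and the output is $P$.

If $D$ has $\phi$ forks, then $\phi\le\kappa$ and there are $\kappa+\phi+1$ links. The run thus tosses at most $2\kappa+1$ coins and defers exactly $\kappa+1$ nodes.

Charge each factor $|T/vi|/|T/v|$ in (2) to the link of the slot $vi$. Charge each squared factor in (2) or (3) to the link of $u$. If a non-initial link $e$ goes from $z'$ to $z$ and corresponds to the node $u$, it is charged
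$$\frac{|T/u|}{|t_{z'}|}\left(\frac{|t_z|}{|T/u|}\right)^2\ge\rho(e)^2.$$
The initial link is charged exactly the square of its ratio. By Lemma A.2, the probability of the run is at least
$$2^{-(2\kappa+1)}(2w)^{-(\kappa+1)}n^{-2w}
=\frac{(8w)^{-\kappa}\,n^{-2w}}{4w}
\ \ge\ \frac1{4w}\,n^{-\frac w2\log_2w-\frac{7w}2}.$$
The reciprocal of the last expression bounds the number of patterns $P$ of width at most $w$ with $P[t]=T$. Summing over the at most $n$ choices of $t$ gives the stated bound.

It remains to list the patterns, which we do for each subtree $T/u$ from the bottom up. Let $e$ be the label of $u$. By Lemma 2.2(ii), a pattern of width at most $w$ that matches $T/u$ is either $x_1$ or of the form $e(P_1,\dots,P_l)$, where each $P_i$ is $T/ui$ or has already been listed for $ui$. Since $\Delta$ is fixed, there are polynomially many such candidates. We keep those that contain $x_1$, match $T/u$, and pass the test of Lemma 2.2(iii). By the bound just proved, every list has polynomial size, so the whole computation takes polynomial time. □
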